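# A Short Proof of the Tight Bounds for Facility Location at Limited Locations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents on the unit interval are served by one facility, which must lie in a given nonempty closed set. Choosing the feasible location nearest to the median agent is known to be strategy proof and to 3-approximate both the total and the maximum distance. In the worst case over feasible sets and numbers of agents, no deterministic and strategy proof mechanism does better. We give a short, self-contained proof of this theorem. One inequality, proved without cases, gives both upper bounds, as well as the bound of 3 for utilitarian welfare. One profile of two agents gives lower bounds for all six objectives studied by Walsh. We also show that his impossibility result for minimum satisfaction depends on how satisfaction is normalized. With the formula he states, the best ratio is exactly 2.

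## 1 Introduction

A town choosing a site for a clinic can usually build on only some of its land. It would like the clinic to be near the residents, and it would like them to have no reason to lie about where they live. Walsh [1] studies this problem on a line. His central theorem concerns the mechanism Median\*, which selects the feasible location nearest to the median agent. This mechanism is strategy proof and 3-approximates both the total and the maximum distance, and no deterministic and strategy proof mechanism has a better worst case guarantee for either. He also reports a tight ratio of 3 for utilitarian welfare.

Earlier proofs for this mechanism take the objectives one at a time. Our contribution is to replace them with a single calculation. Pair the $i$th agent from the left with the $i$th agent from the right. If the mechanism selects $y$, then for every feasible $z$,

$$|x_i-y|\;\le\;|x_i-x_{n+1-i}|+|x_{n+1-i}-z|.$$

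This takes one chain of inequalities to prove, and each of the three upper bounds follows in a line or two. For the lower bounds, we use strategy proofness once to reduce every objective to two agents at $\frac12$ and $1$.

Theorems 1 to 3 together are the central theorem of [1]. The later theorems cover the other four objectives for a single facility (Table 1). We do not treat two facilities.

| | total distance | max distance | utilitarian welfare | egalitarian welfare | social satisfaction | min satisfaction |
|---|---|---|---|---|---|---|
| best possible | 3 | 3 | 3 | ∞ | ∞ | 2 [∞] |
| Median\* | 3 | 3 | 3 | ∞ | ∞ | ∞ [∞] |

**Table 1.** Ratios of deterministic and strategy proof mechanisms for one facility, in the worst case over nonempty closed feasible sets in $[0,1]$ and numbers of agents. Entries in brackets use the second normalization in Section 6.2.

## 2 Related work

Procaccia and Tennenholtz [2] began the study of approximation by strategy proof mechanisms for facility location. Feldman, Fiat and Golomb [3] proved the tight ratio of 3 for total distance at limited locations. Walsh [1] and, independently, Tang *et al.* [4] did the same for maximum distance. Walsh cites [3] for total distance, and a characterization by Massó and Moreno de Barreda [5] for strategy proofness. His upper bounds for maximum distance and utilitarian welfare name a worst instance without showing that it is the worst.

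The shortest complete proofs that we know use different arguments for the two distance objectives.

- For total distance, Kanellopoulos, Voudouris and Zhang [6, Theorem 3.1] combine the optimality of the unrestricted median with two triangle inequalities. They state the result for two facilities, but the argument also works for one.
- For maximum distance, Tang *et al.* [4, Theorem 3.6] compare every agent with the one agent whose nearest location is selected. For this objective alone, their proof is as short as ours.

Applied to the other objective, neither argument gives 3 as it stands. Our proof uses three triangle inequalities in all for both objectives, and does not need the optimality of the median. Its first step also gives the utilitarian bound, for which we know of no earlier complete proof.

The ingredients have precedents. Pairing agent $i$ with agent $n+1-i$ is classical, and Feigenbaum, Sethuraman and Ye [7] use it for $L_p$ objectives with an unrestricted facility. Charging each voter to a matched voter is how Munagala and Wang [8] and Gkatzelis, Halpern and Shah [9] obtain metric distortion 3. Our Lemma 1 is an inequality of their kind, with an explicit matching. The idea behind the lower bounds, two agents choosing between two locations, appears in [1, 3, 4]. We only arrange it so that it is needed once. No proof below relies on a cited result.

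## 3 Formal background

There are $n\ge1$ agents at locations $x_1,\dots,x_n\in[0,1]$. A deterministic mechanism maps their reports to a point of a nonempty *feasible set* $F\subseteq[0,1]$. It is *strategy proof* if, whatever the others report, no agent can bring the facility strictly closer by mis-reporting.

We take $F$ to be closed, which is exactly the condition for every point to have a nearest feasible location. If $F$ is given by open intervals, as [1] permits, their endpoints must be added for Median\* to be defined. This changes no optimal value, understood as an infimum or supremum.

For $t\in[0,1]$, let $\pi(t)$ be a point of $F$ nearest to $t$. Ties are broken by any fixed rule depending only on $t$. The mechanism Median\* selects $\pi(m)$, where $m$ is the $\lceil n/2\rceil$th smallest report.

With the facility at $w$, agent $i$ has distance, utility and happiness

$$d_i(w)=|x_i-w|,\qquad u_i(w)=1-d_i(w),\qquad h_i(w)=1-\frac{d_i(w)}{D(x_i)},$$

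where $D(x)=\max(x,1-x)$. Happiness is the measure of Mei *et al.* [10]. The six objectives are:

- the *total* and *maximum distance*, $\sum_i d_i$ and $\max_i d_i$;
- the *utilitarian* and *egalitarian welfare*, $\sum_i u_i$ and $\min_i u_i$;
- the *social* and *minimum satisfaction*, $\sum_i h_i$ and $\min_i h_i$.

Let $V$ be one of these. We say that $y$ is *within a factor $\rho$* of $z$ if $V(y)\le\rho V(z)$ for a distance objective, or $V(z)\le\rho V(y)$ for the others. A mechanism *$\rho$-approximates* $V$ if, on every profile, its choice is within a factor $\rho$ of every $z\in F$.

## 4 Single facility, distance approximations

We begin with incentives.

**Theorem 1.** *For every $F$ and $n$, Median\* is strategy proof.*

**Proof:** Suppose an agent at $x$ mis-reports and moves the median from $m$ to $m'\ne m$. The median can rise only if $x\le m$, and can fall only if $x\ge m$. So $m$ lies between $x$ and $m'$. The function

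$$g(t)=(t-\pi(m))^2-(t-\pi(m'))^2$$

is affine, and $g(m)\le0\le g(m')$ by the definition of $\pi$. Hence $g(x)\le g(m)\le0$, and the agent has not gained. ⋄

The next lemma supplies all our upper bounds for Median\*.

**Lemma 1.** *Let $x_1\le\dots\le x_n$, let $y$ be the location selected by Median\*, and let $z\in F$. If $i+j=n+1$, then*

$$d_i(y)\;\le\;|x_i-x_j|+d_j(z)\;\le\;d_i(z)+2d_j(z).\tag{1}$$

**Proof:** The median $m$ lies between $x_i$ and $x_j$, and $|m-y|\le|m-z|$. So

$$|x_i-y|\le|x_i-m|+|m-z|\le|x_i-m|+|m-x_j|+|x_j-z|=|x_i-x_j|+|x_j-z|.$$

The second inequality in (1) is the triangle inequality through $z$. ⋄

The second lemma supplies the lower bounds. It does not assume anonymity.

**Lemma 2.** *Let $0\le a<\frac12$ and $F=\{a,1-a\}$. Suppose a deterministic and strategy proof mechanism $f$ for two agents $\rho$-approximates one of the six objectives. Then, for agents at $\frac12$ and $1$, the location $a$ is within a factor $\rho$ of $1-a$.*

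**Proof:** The mirror image $1-f(1-x_2,1-x_1)$ of $f$ is also strategy proof and has the same ratio, so we may assume $f(0,1)=a$. Then $f(s,1)=a$ for all $s<\frac12$, since otherwise the agent at $s$ would gain by reporting $0$. Thus $a$ is within a factor $\rho$ of $1-a$ for agents at $s$ and $1$. Each objective is continuous in $s$, so we can let $s$ tend to $\frac12$. ⋄

### 4.1 Total distance

**Theorem 2.** *For every $F$ and $n$, Median\* 3-approximates the total distance. For two agents and $F=\{0,1\}$, no deterministic and strategy proof mechanism has a smaller ratio.*

**Proof:** Sum (1) over $i$. As $j=n+1-i$ also runs over all agents, $\sum_i d_i(y)\le3\sum_i d_i(z)$. For the lower bound, Lemma 2 with $a=0$ gives $\frac32\le\rho\cdot\frac12$. ⋄

### 4.2 Maximum distance

**Theorem 3.** *For every $F$ and $n$, Median\* 3-approximates the maximum distance. For two agents and $F=\{\frac14,\frac34\}$, no deterministic and strategy proof mechanism has a smaller ratio.*

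**Proof:** The right side of (1) is at most $3\max_k d_k(z)$. For the lower bound, Lemma 2 with $a=\frac14$ gives $\frac34\le\rho\cdot\frac14$. ⋄

This completes the proof of the central theorem. For comparison, an unrestricted facility admits the ratios 1 for total distance and 2 for maximum distance [2].

## 5 Single facility, welfare approximations

### 5.1 Utilitarian welfare

A ratio for distance does not in general transfer to utility. However, the first inequality in (1) is strong enough to give both.

**Theorem 4.** *For every $F$ and $n$, Median\* 3-approximates the utilitarian welfare. For two agents and $F=\{0,1\}$, no deterministic and strategy proof mechanism has a smaller ratio.*

**Proof:** Use the notation of Lemma 1. The three distances between three points of $[0,1]$ sum to at most 2. For the points $x_i,x_j,y$, this says $|x_i-x_j|\le u_i(y)+u_j(y)$. The first inequality in (1) therefore gives

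$$u_j(z)\;\le\;u_i(y)+|x_i-x_j|\;\le\;2u_i(y)+u_j(y).$$

Now sum over $i$. For the lower bound, Lemma 2 with $a=0$ gives $\frac32\le\rho\cdot\frac12$. ⋄

### 5.2 Egalitarian welfare

**Theorem 5.** *For two agents and $F=\{0,1\}$, no deterministic and strategy proof mechanism has a finite ratio for the egalitarian welfare.*

**Proof:** Lemma 2 with $a=0$ would give $\frac12\le\rho\cdot0$. ⋄

## 6 Single facility, satisfaction approximations

### 6.1 Social satisfaction

**Theorem 6.** *For two agents and $F=\{0,1\}$, no deterministic and strategy proof mechanism has a finite ratio for the social satisfaction.*

**Proof:** Lemma 2 with $a=0$ would give $1\le\rho\cdot0$. ⋄

By Theorem 1, Theorems 5 and 6 apply in particular to Median\*.

### 6.2 Minimum satisfaction

Median\* has no finite ratio here either. With $F=\{0,\frac12,1\}$ and agents at $0$ and $1$, it achieves minimum satisfaction $0$, while the location $\frac12$ achieves $\frac12$.

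Theorem 10 of [1] states that no deterministic and strategy proof mechanism has a bounded ratio for this objective. That paper defines happiness with the formula $D(x)=\max(x,1-x)$, as we did. The calculations in its proof instead normalize by

$$D_F(x)=\max_{w\in F}|x-w|.$$

The two agree when $0,1\in F$, as in Theorem 6 and the example above. In general the choice matters: the statement is false for $D$ and true for $D_F$.

Let $p$ be the point of $[\min_i x_i,\max_i x_i]$ nearest to $\frac12$. The mechanism MidOrNearest of [1] selects $p$. We write MidOrNearest\* for the mechanism that selects $\pi(p)$.

**Theorem 7.** *Normalize happiness by $D$. For every $F$ and $n$, MidOrNearest\* is strategy proof and 2-approximates the minimum satisfaction. For two agents and $F=\{\frac14,\frac34\}$, no deterministic and strategy proof mechanism has a smaller ratio.*

**Proof:** The point $p$ is the median of the reports together with $n-1$ phantom reports at $\frac12$, in the sense of Moulin [11]. So Theorem 1 gives strategy proofness.

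Put $N_i(w)=D(x_i)-|x_i-w|\ge0$. As $\frac12\le D\le1$, we have $N_i\le h_i\le2N_i$. Since $D(x)=\frac12+|x-\frac12|$ and $p$ lies between $x_i$ and $\frac12$,

$$N_i(w)=D(p)+|x_i-p|-|x_i-w|\;\ge\;D(p)-|p-w|.$$

Equality holds when $p$ lies between $x_i$ and $w$, which is true for the leftmost or the rightmost agent. Hence $\min_iN_i(w)=D(p)-|p-w|$, and $y=\pi(p)$ maximizes this over $F$. For every $z\in F$, then,

$$\min_i h_i(z)\le2\min_iN_i(z)\le2\min_iN_i(y)\le2\min_ih_i(y).$$

For the lower bound, Lemma 2 with $a=\frac14$ gives $\frac12\le\rho\cdot\frac14$. ⋄

For the other normalization we use Walsh's four feasible locations, but need only two agents.

**Theorem 8.** *Normalize happiness by $D_F$. Let $0<r\le\frac12$, $a=\frac12-r+r^2$ and $F=\{\frac12-r,\;a,\;1-a,\;\frac12+r\}$. For two agents, no deterministic and strategy proof mechanism has a ratio below $\frac1{2r}$ for the minimum satisfaction. Hence no finite ratio holds for all feasible sets.*

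**Proof:** Here $D_F(x)=r+|x-\frac12|$. When $x_1<\frac12<x_2$, each outer location gives one agent happiness zero, while $a$ and $1-a$ give both agents positive happiness. A mechanism with finite ratio $\rho$ must therefore select $a$ or $1-a$ on these profiles. The proof of Lemma 2 uses no other profiles, so its conclusion still holds.

For agents at $\frac12$ and $1$, the minimum satisfaction at $a$ is at most $r^2/(r+\frac12)\le2r^2$. At $1-a$ it is

$$\min\Big(r,\;\frac{2r-r^2}{r+\frac12}\Big)=r.$$

Thus $r\le\rho\cdot2r^2$. ⋄

## 7 Conclusions

For one facility in a closed subset of $[0,1]$, the three ratios of 3 achieved by Median\* have a common cause: the median lies between the $i$th agent from the left and the $i$th agent from the right. The lower bounds for deterministic and strategy proof mechanisms also have a common cause, and can all be read from two agents at $\frac12$ and $1$. Treating the objectives together recovers the single facility bounds of [1], with one qualification. The best ratio for minimum satisfaction is 2 when happiness is normalized over the whole interval, and is unbounded when it is normalized over the feasible set.
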